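\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\FPNP}{\mathrm{FP}^{\mathrm{NP}}}
\newcommand{\one}{\pmb{1}}
\newcommand{\done}{\hfill$\square$}

\begin{document}

\title{Exact Decoding on a Fixed Four-State Latent Conditional Model is $\FPNP$-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Latent conditional random fields label a sequence by summing over hidden states, and finding their most probable labeling is known to be NP-hard. We determine the smallest size of a model for which this happens. We give one explicit model, with two labels, two latent states per label and two observation symbols, whose decoding problem is $\FPNP$-complete although the observation sequence is the only input. The model is an ordinary hidden Markov model, and every model with fewer states can be decoded in polynomial time. Furthermore, with three latent states per label, completeness holds for fixed finite weights that are arbitrarily close to zero. For a larger fixed model with such weights, the Exponential Time Hypothesis rules out decoding $m$ tokens in time $2^{o(m/\log m)}$.
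\end{abstract}

\begin{IEEEkeywords}
Latent Conditional Random Fields, Hidden Markov Models, Exact Decoding, Computational Complexity.
\end{IEEEkeywords}

\section{Introduction}

The classes in a labeling task often have an internal structure that the training data does not annotate. A gesture passes through several phases, and a region of a genome is made of several kinds of sites. Latent conditional random fields (LCRFs) \cite{Morency} and labeled hidden Markov models (HMMs) \cite{Brejova} represent such structure by assigning several latent states to each label.

The price is paid in decoding, because the probability of a labeling is a sum over many latent paths. Lyngs{\o} and Pedersen \cite{Lyngso} proved that maximizing this sum is NP-hard for HMMs, and Sun \cite{Sun} proved it for linear-chain LCRFs. Sun's reduction turns a graph on $n$ nodes into a model with $2n$ latent states and many zero scores. Brejov\'a, Brown and Vina\v{r} \cite{Brejova} proved the stronger statement that decoding is NP-hard for one specific HMM. In applications, however, an LCRF may have only two or three latent states per label, and its weights are finite and kept small by regularization. The earlier results do not say whether such models can be decoded efficiently.

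We will show that hardness begins at the smallest possible size. There is an explicit HMM with four states, two labels and two observation symbols whose decoding problem is NP-hard. It is in fact complete for $\FPNP$, the class of functions computable in polynomial time with an NP oracle. This gives an exact classification by the numbers of latent states: unless $\mathrm{P}=\mathrm{NP}$, a hard model exists if and only if at least two labels have more than one latent state.

We will then remove the zero scores. One additional state per label gives a hard model whose weights are all arbitrarily close to zero. With a larger constant number of states, we obtain a conditional time lower bound that matches exhaustive search up to a logarithmic factor in the exponent.

\section{Latent Conditional Random Fields}

A \emph{model} has a finite observation alphabet $\Sigma$, a finite label set $\mathcal{Y}$, and pairwise disjoint, finite, nonempty sets $\mathcal{H}(y)$ of latent states, one for each label. It also has nonnegative rational \emph{node scores} $\varphi(x,h)$ and \emph{edge scores} $\psi(x,h,h')$, where $x\in\Sigma$. Given observations $\pmb{x}=x_1,\dots,x_m$, the score of a labeling $\pmb{y}=y_1,\dots,y_m$ is
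\begin{equation}\label{eq.score}
F(\pmb{y})=\sum_{\pmb{h}\in\mathcal{H}(y_1)\times\dots\times\mathcal{H}(y_m)}\ \prod_{i=1}^{m}\varphi(x_i,h_i)\prod_{i=1}^{m-1}\psi(x_i,h_i,h_{i+1}),
\end{equation}
and $P(\pmb{y}|\pmb{x})\propto F(\pmb{y})$. Throughout, $\propto$ hides a positive factor that does not depend on the labeling.

This is the model of \cite{Morency,Sun} with indicator features, and its \emph{weights} are the logarithms of the scores. A zero score is a hard constraint, with weight $-\infty$. No feature depends on the position, on the length, or on more than one observation. An HMM with a uniform initial distribution is the special case in which $\varphi$ holds the emission probabilities and $\psi$ holds the transition probabilities.

\section{Complexity of Exact Inference on a Fixed Model}

A model is trained once and then applied to many sequences, so we keep it out of the input.

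\begin{definition}
\textbf{Decoding on a fixed model $M$}\\
\textbf{Instance}: A sequence $\pmb{x}\in\Sigma^m$.\\
\textbf{Question}: Which labeling maximizes $F(\pmb{y})$? Any maximizer is accepted.
\end{definition}

We call such a search problem \emph{$\FPNP$-hard} if every function in $\FPNP$ can be computed in polynomial time with one call to it, whichever correct answer the call returns. It is \emph{$\FPNP$-complete} if, in addition, a correct answer can be computed in $\FPNP$. Our reduction starts from the following problem.

\begin{definition}
\textbf{Optimal partition}\\
\textbf{Instance}: Integers $s_1,\dots,s_n$, written in binary.\\
\textbf{Question}: Which signs $\sigma_i\in\{-1,1\}$, with $\sigma_1=1$, minimize $|\sum_i\sigma_is_i|$?
\end{definition}

Let $M_4$ be the HMM with $\mathcal{Y}=\{0,1\}$, $\mathcal{H}(0)=\{1,2\}$, $\mathcal{H}(1)=\{3,4\}$, $\Sigma=\{a,b\}$, the uniform initial distribution, and the transition matrix
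\[
T=\frac1{10}\left(\begin{array}{cc|cc}6&0&4&0\\0&3&1&6\\\hline 6&0&0&4\\0&8&2&0\end{array}\right).
\]
States 1 and 2 emit $a$ with probability $1/3$ and $b$ with probability $2/3$. States 3 and 4 always emit $b$.

\begin{theorem}\label{theo.main}
Decoding on $M_4$ is $\FPNP$-complete. In particular, it is NP-hard.
\end{theorem}

The proof borrows two ideas. De Campos \cite{deCampos} reduced partition to maximum a posteriori (MAP) inference by making a probability a concave quadratic function, with the integers stored in the probability tables. Our tables are fixed, so the integers have to be spelled out by the observations. For this we use the classical device of generating binary expansions by products of triangular matrices \cite{Rabin}.

\subsection{Proof}

Let $T_{yy'}$ be the $2\times2$ block of $T$ from label $y$ to label $y'$. Put $G=\diag(3,4)$ and $A_{yy'}=10\,GT_{yy'}G^{-1}$, so that
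\[
A_{00}=\begin{pmatrix}6&0\\0&3\end{pmatrix},\quad
A_{01}=\begin{pmatrix}4&0\\4/3&6\end{pmatrix},\quad
A_{10}=\begin{pmatrix}6&0\\0&8\end{pmatrix},\quad
A_{11}=\begin{pmatrix}0&3\\8/3&0\end{pmatrix}.
\]
The emission probabilities depend only on the label. Multiplied by 3, they are $e(a,0)=1$, $e(a,1)=0$, $e(b,0)=2$ and $e(b,1)=3$. Writing $\one$ for the all-ones vector, we have $\one^\top G^{-1}\propto(4,3)$ and $G\one=(3,4)^\top$. Hence Eq.~\ref{eq.score} becomes
\begin{equation}\label{eq.matrix}
F(\pmb{y})\propto\Big(\prod_{i=1}^m e(x_i,y_i)\Big)\,(4,3)\,A_{y_1y_2}\cdots A_{y_{m-1}y_m}\,(3,4)^\top.
\end{equation}
We will use the matrices
\[
D=\begin{pmatrix}2&0\\0&1\end{pmatrix},\qquad
X=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad
L(t)=\begin{pmatrix}1&0\\t&1\end{pmatrix},
\]
which satisfy $L(t)L(t')=L(t+t')$ and $DL(t)D^{-1}=L(t/2)$.

Our observation sequences consist of an initial $a$ followed by \emph{pieces} of three kinds:
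\[
\mathsf{u}=a,\qquad \mathsf{d}=ba,\qquad \mathsf{c}=bba.
\]
A labeling has a positive score only if every $a$ has label 0. For such a labeling, each piece contributes one matrix to Eq.~\ref{eq.matrix}, namely the product of its emission factors and of the transitions into its positions. We divide this matrix by $3$, $144$ or $864$, for $\mathsf{u}$, $\mathsf{d}$ or $\mathsf{c}$ respectively. These divisors do not depend on the labeling.

\begin{lemma}\label{lem.pieces}
In an optimal labeling, every $\mathsf{u}$ contributes $D$, every $\mathsf{d}$ contributes $L(1/3)D^{-1}$, and every $\mathsf{c}$ contributes $L(1/3)X^z$, where $z\in\{0,1\}$ is the label of its second $b$. Every assignment of the bits $z$ is realized by a labeling of this form.
\end{lemma}

The following table lists all possibilities.
\[
\renewcommand{\arraystretch}{1.2}
\begin{array}{c|c|l|l}
\text{piece}&\text{labels of the $b$'s}&\text{matrix}&\text{after division}\\\hline
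\mathsf{u}&&A_{00}&D\\\hline
\mathsf{d}&1&3A_{01}A_{10}&L(1/3)D^{-1}\\
&0&2A_{00}^2&\diag(1/2,1/8)\\\hline
\mathsf{c}&10&6A_{01}A_{10}A_{00}&L(1/3)\\
&11&9A_{01}A_{11}A_{10}&L(1/3)X\\
&01&6A_{00}A_{01}A_{10}&L(1/6)\\
&00&4A_{00}^3&\diag(1,1/8)
\end{array}
\]
Say that a matrix \emph{dominates} another if it is entrywise at least as large and the two differ. For $\mathsf{d}$, choice $1$ dominates choice $0$. For $\mathsf{c}$, choice $10$ dominates $01$ and $00$. All matrices in the table are nonnegative and nonsingular, so they send positive row or column vectors to positive vectors. The vectors on both sides of any piece in Eq.~\ref{eq.matrix} are therefore positive, and replacing a dominated choice strictly increases the score. The last claim holds because different pieces occupy different positions. \done

From now on we consider only labelings of this form. A word in $\mathsf{u}$ and $\mathsf{d}$ then contributes one definite matrix.

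\begin{lemma}\label{lem.shear}
For $\tau\in[1/3,1]$ and an integer $R\ge1$, there is a word in $\mathsf{u}$ and $\mathsf{d}$ of length $O(R)$ that contributes $L(\tilde\tau)$ with $|\tilde\tau-\tau|\le2^{-R}$. It is determined by the first $R$ binary digits of $(3\tau-1)/2$.
\end{lemma}

Write $(3\tau-1)/2=\sum_{r\ge1}\beta_r2^{-r}$ with $\beta_r\in\{0,1\}$. Let $W_{R+1}$ be empty, and let
\[
W_r=(\mathsf{ud})^{2\beta_r}\,\mathsf{u}\,W_{r+1}\,\mathsf{d}\qquad(r=R,\dots,1).
\]
The word $\mathsf{ud}$ contributes $L(1/6)$. So if $W_{r+1}$ contributes $L(t)$, then $W_r$ contributes $L(t/2+(1+2\beta_r)/6)$. Thus $W_1$ contributes $L(\tilde\tau)$ with $\tilde\tau=\sum_{r=1}^R2^{-r}(1+2\beta_r)/3$. The corresponding infinite series sums to $\tau$, and its tail is at most $2^{-R}$. \done

An \emph{item} is a word $W\,\mathsf{ucd}\,W'\,\mathsf{c}$, where $W$ and $W'$ come from Lemma~\ref{lem.shear} and contribute $L(\tau)$ and $L(\tau')$. If its two $\mathsf{c}$ pieces carry the bits $z'$ and $z$, in this order, then the item contributes
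\[
L(t)\,DX^{z'}D^{-1}\,L(t')\,X^z,\qquad t=\tau+\tfrac16,\quad t'=\tau'+\tfrac12.
\]
An item of length $O(R)$ can therefore place $t$ and $t'$ within $2^{-R}$ of any two targets in $[5/6,1]$. For $z'=0$, the factor before $X^z$ is $L(t+t')$. For $z'=1$, it is
\[
C(t,t')=\begin{pmatrix}2t'&2\\2tt'+\frac12&2t\end{pmatrix}.
\]
If $t,t'\ge1/2$, then $C(t,t')$ dominates $L(t+t')$, because $2tt'+\frac12-t-t'=\frac12(2t-1)(2t'-1)\ge0$. In that case every optimal labeling has $z'=1$, and the item retains one free bit.

Take $n$ items with parameters $t_i,t_i'\ge1/2$, and form the sequence
\[
\pmb{x}=a\;\;\mathsf{ududd}\;\;(\text{item }1)\cdots(\text{item }n)\;\;\mathsf{duu}.
\]
The prefix turns the left vector of Eq.~\ref{eq.matrix} into $(4,3)L(2/3)D^{-1}=(3,3)$. The suffix turns the right vector into $L(1/3)D\,(3,4)^\top=(6,6)^\top$. With $C_i=C(t_i,t_i')$, it follows that the free bits of every optimal labeling maximize
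\begin{equation}\label{eq.free}
\Phi(\pmb{z})=\one^\top C_1X^{z_1}C_2X^{z_2}\cdots C_nX^{z_n}\one
\end{equation}
over $\pmb{z}\in\{0,1\}^n$.

\begin{lemma}\label{lem.reduction}
Given integers $s_1,\dots,s_n$, the items can be constructed in polynomial time so that, for every maximizer $\pmb{z}$ of $\Phi$, the signs $\sigma_i=(-1)^{z_1+\dots+z_{i-1}}$ form an optimal partition.
\end{lemma}

We choose each $C_i$ close to a matrix that commutes with $X$. The bits will then first affect $\Phi$ at second order, where they produce the partition objective.

Let $U=\frac1{\sqrt2}\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$. Then $U^2=I$, $U\one=(\sqrt2,0)^\top$, $UXU=Z:=\diag(1,-1)$, and
\begin{equation}\label{eq.basis}
U\,C(t,t')\,U=
\begin{pmatrix}
t+t'+tt'+\frac54&(t'-t)+(tt'-\frac34)\\[2pt]
(t'-t)-(tt'-\frac34)&t+t'-tt'-\frac54
\end{pmatrix}.
\end{equation}
At $t=t'=\sqrt3/2$ this equals $\lambda\Delta$, where
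\[
\lambda=2+\sqrt3,\qquad \rho=-\lambda^{-2},\qquad \Delta=\diag(1,\rho).
\]

Put $K=2^n(2+\sum_i|s_i|)$ and $\delta=K^{-c_0}$, where $c_0$ is a sufficiently large absolute integer constant. We write $O^*(\delta^k)$ for a quantity of absolute value at most $K^c\delta^k$, with an absolute constant $c$ that does not depend on $c_0$. Since $|\rho|^{-n}\le14^n\le K^4$, this notation absorbs factors $n$, $s_i$ and $\rho^{\pm i}$ for $i\le n$.

Define $\xi_i$ and $\eta_i$ by
\[
\eta_i+\xi_i=\lambda\delta s_i\rho^{\,i},\qquad \eta_i-\xi_i=-\lambda\delta s_i\rho^{1-i}.
\]
Both are $O^*(\delta)$. The targets for $t_i$ and $t_i'$ are
\[
\frac{\sqrt3}2+\frac{\xi_i}{\sqrt3}-\frac{\eta_i}2
\qquad\text{and}\qquad
\frac{\sqrt3}2+\frac{\xi_i}{\sqrt3}+\frac{\eta_i}2.
\]
For large $c_0$ they lie in $[5/6,1]$, because $5/6<\sqrt3/2<1$. We realize them with $R=\lceil2\log_2(1/\delta)\rceil$. The errors are then at most $\delta^2$, and in particular $t_i,t_i'\ge1/2$. The targets are elements of $\mathbb{Q}(\sqrt3)$ of polynomial bit size, so the required digits can be computed in polynomial time. The sequence $\pmb{x}$ has length $O(n\log K)$.

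By construction,
\[
t_i'-t_i=\eta_i+O^*(\delta^2),\qquad t_it_i'-\tfrac34=\xi_i+O^*(\delta^2).
\]
Let $\kappa_i=\lambda+O^*(\delta)$ be the upper left entry of $UC_iU$. Eq.~\ref{eq.basis} gives
\[
B_i:=\kappa_i^{-1}\Delta^{i-1}(UC_iU)\Delta^{-i}
=\begin{pmatrix}1&\delta s_i+O^*(\delta^2)\\-\delta s_i+O^*(\delta^2)&1+O^*(\delta)\end{pmatrix}.
\]
Substitute $UC_iU=\kappa_i\Delta^{1-i}B_i\Delta^i$ into Eq.~\ref{eq.free}. Since $\Delta$ commutes with $Z$, its powers cancel between consecutive factors. The final $\Delta^n$ does not affect the upper left entry. Hence
\[
\Phi(\pmb{z})\propto\big(B_1Z^{z_1}\cdots B_nZ^{z_n}\big)_{11}.
\]

Now move all powers of $Z$ to the right end, where they also leave this entry unchanged. Doing so multiplies the off-diagonal entries of $B_i$ by $\sigma_i$. Call the resulting matrix $I+E_i$. Then $(E_i)_{11}=0$ exactly, and $\nu:=\sum_i\|E_i\|=O^*(\delta)$ in the operator norm. In the expansion of $(I+E_1)\cdots(I+E_n)$, the terms of degree at least three have total norm at most $\sum_{k\ge3}\nu^k/k!\le\nu^3$, as $\nu\le1$ for large $c_0$. Therefore
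\begin{align*}
\Phi(\pmb{z})&\propto1+\sum_{i<j}(E_i)_{12}(E_j)_{21}+O^*(\delta^3)\\
&=1-\delta^2\sum_{i<j}\sigma_i\sigma_js_is_j+O^*(\delta^3).
\end{align*}
For large $c_0$, the last term is smaller than $\delta^2/2$ in absolute value, uniformly in $\pmb{z}$. Every maximizer of $\Phi$ must then minimize the integer
\[
\sum_{i<j}\sigma_i\sigma_js_is_j=\frac12\Big(\sum_i\sigma_is_i\Big)^2-\frac12\sum_is_i^2.
\]
All sign vectors with $\sigma_1=1$ arise from some $\pmb{z}$, so the partition is optimal. \done

\begin{lemma}\label{lem.partition}
Optimal partition is $\FPNP$-hard.
\end{lemma}

This is a routine consequence of Krentel's theorem \cite{Krentel}, and we include the argument for completeness. That theorem states that computing the lexicographically largest satisfying assignment of a Boolean formula, with a default output if there is none, is $\FPNP$-complete under one-call (metric) reductions.

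Given $\phi(v_1,\dots,v_k)$, it suffices to maximize $\mathrm{val}=\sum_{i=0}^k2^{k-i}v_i$ over the satisfying assignments of $\phi\vee\neg v_0$. This formula is satisfiable, and $0\le\mathrm{val}<N:=2^{k+1}$. Write it as a NAND circuit. For bits $p,q,g$, we have $g=\neg(p\wedge q)$ if and only if $p+q+2g+g'=3$ for some bit $g'$. Take one such equation for each gate, and one equation setting the output to 1. Both sides of each equation lie between 0 and 5. Using them as digits in base 8 therefore gives a single equivalent equation $\sum_j\alpha_j\zeta_j=\alpha$, where $\zeta_j$ runs over all the bits.

Define integers $r_j$ and $r$ by
\[
\sum_jr_j\zeta_j=2N\sum_j\alpha_j\zeta_j+\mathrm{val},\qquad r=2N\alpha+N-1.
\]
If the equation holds, then $|\sum_jr_j\zeta_j-r|=N-1-\mathrm{val}<N$. If it fails, this distance exceeds $N$. Minimizing the distance thus yields the required assignment. Finally,
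\[
2\Big(\sum_jr_j\zeta_j-r\Big)=\Big(\sum_jr_j-2r\Big)+\sum_j(2\zeta_j-1)r_j.
\]
So the minimization is an instance of optimal partition, with $s_1=\sum_jr_j-2r$ followed by the $r_j$. \done

Lemmas~\ref{lem.reduction} and~\ref{lem.partition} together show that decoding on $M_4$ is $\FPNP$-hard. For the upper bound, take any fixed model and scale its scores to integers. Then $F(\pmb{y})$ is an integer of $O(m)$ bits, computable in polynomial time by matrix multiplication. With an NP oracle, binary search finds its maximum, and a maximizer can then be found one label at a time. This proves Theorem~\ref{theo.main}.

\subsection{Minimality of the Model}

\begin{theorem}\label{theo.sizes}
Fix $\mathcal{Y}$, the sizes $|\mathcal{H}(y)|$, and an alphabet with $|\Sigma|\ge2$. If at least two labels have $|\mathcal{H}(y)|\ge2$, then decoding is $\FPNP$-complete on some model with these sizes. Otherwise, every model with these sizes can be decoded in polynomial time.
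\end{theorem}

For the first part, extend $M_4$ by unused symbols and by states with node score zero.

The second part is an elementary recursion over segments, in the spirit of the algorithms in \cite{Brejova}. Suppose that every label other than 0 has one latent state. Form an acyclic graph with a source at position 0, a sink at position $m+1$, and a vertex $(i,y)$ for each position $i$ and each label $y\ne0$. Join every two vertices at positions $i<j$ by an arc, which stands for giving label 0 to all positions strictly between them. The weight of the arc is the product of the node scores at $i+1,\dots,j$ and the edge scores from $i$ to $j$, summed over the latent states in between. Scores involving positions 0 and $m+1$ are omitted. Each weight is computed by matrix multiplication.

Labelings correspond bijectively to paths from the source to the sink. Since a vertex determines its latent state, $F(\pmb{y})$ is the product of the weights on the path. Dynamic programming maximizes this product in polynomial time. \done

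In particular, every model with at most three latent states can be decoded in polynomial time. The alphabet of $M_4$ is minimal as well. With one symbol there is only one input of each length, and its answer can be supplied as advice. NP-hardness would then imply $\mathrm{NP}\subseteq\mathrm{P}/\mathrm{poly}$.

\section{Hardness with Small Finite Weights}

Like the construction in \cite{Sun}, the model $M_4$ has zero scores. A regularized LCRF has none, so one might hope that it is easier to decode. We show that no positive bound on the weights makes decoding easy in the worst case.

\subsection{Removing the Zero Scores}

The following lemma is a variant of Turakainen's embedding of weighted automata into stochastic ones \cite{Turakainen}. It uses one additional state per label and needs no special features at the ends of the sequence.

\begin{lemma}\label{lem.lift}
Let $N_x[y,y']$, for $x\in\Sigma$ and $y,y'\in\mathcal{Y}$, be rational $d\times d$ matrices with entries of any sign. Let $\pmb{u},\pmb{v}\in\mathbb{Q}^d$ satisfy $\pmb{u}^\top\pmb{v}>0$, and put
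\[
f(\pmb{y})=\pmb{u}^\top N_{x_1}[y_1,y_2]\cdots N_{x_{m-1}}[y_{m-1},y_m]\,\pmb{v}.
\]
For every $\varepsilon>0$ there is a $\mu>0$ with the following property. For every sufficiently small rational $\theta>0$, some model with $d+1$ states per label, node scores 1, and edge weights in $[-\varepsilon,\varepsilon]$ satisfies
\[
F(\pmb{y})\propto1+\mu\theta^{m-1}f(\pmb{y})
\]
on all inputs of length $m\ge2$. If the matrices do not depend on $x$, neither do the edge scores.
\end{lemma}

Choose a positive vector $\pmb{p}\in\mathbb{Q}^{d+1}$ that is not parallel to $\one$ and has $|\ln p_j|\le\varepsilon/4$ for all $j$. Let $\Pi$ be the orthogonal projection onto $\pmb{p}^\perp$, and let $\pmb{g}=\Pi\one\ne0$. Since $\pmb{v}\notin\pmb{u}^\perp$, there is a rational linear isomorphism $V:\mathbb{Q}^d\to\pmb{p}^\perp$ that sends $\pmb{v}$ to $\pmb{g}$ and $\pmb{u}^\perp$ onto $\pmb{p}^\perp\cap\pmb{g}^\perp$. With $Q=V^{-1}\Pi$, we have
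\[
QV=I,\qquad Q\pmb{p}=0,\qquad \pmb{p}^\top V=0,\qquad Q\one=\pmb{v},\qquad
\one^\top V=\pmb{g}^\top V=\frac{\|\pmb{g}\|^2}{\pmb{u}^\top\pmb{v}}\,\pmb{u}^\top.
\]
The last identity holds because its two sides agree on $\pmb{v}$ and on $\pmb{u}^\perp$.

For the symbol $x$, let the block of edge scores from label $y$ to label $y'$ be
\[
\pmb{p}\pmb{p}^\top+\theta\|\pmb{p}\|^2\,V N_x[y,y']\,Q.
\]
For small $\theta$, all entries are positive and have logarithms in $[-\varepsilon,\varepsilon]$. In a product of such blocks, all mixed terms vanish. Hence
\[
F(\pmb{y})=\|\pmb{p}\|^{2(m-2)}(\one^\top\pmb{p})^2+\theta^{m-1}\|\pmb{p}\|^{2(m-1)}\frac{\|\pmb{g}\|^2}{\pmb{u}^\top\pmb{v}}\,f(\pmb{y}).
\]
This is the claim, with $\mu=\|\pmb{p}\|^2\|\pmb{g}\|^2/\big((\one^\top\pmb{p})^2\,\pmb{u}^\top\pmb{v}\big)$. \done

\begin{theorem}\label{theo.small}
For every $\varepsilon>0$, decoding is $\FPNP$-complete on some fixed model with two labels, three latent states per label, two observation symbols, and all weights in $[-\varepsilon,\varepsilon]$. Its edge scores do not depend on the observations.
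\end{theorem}

Apply Lemma~\ref{lem.lift} with $\pmb{u}=\pmb{v}=\one$ and $N_x[y,y']=e(b,y')\,T_{yy'}$. The row sums of these matrices are at most 3, so $0\le f\le2\cdot3^{m-1}$. Fix a rational $\gamma\in(0,\varepsilon]$, and take $\theta$ so small that $2\mu(3\theta)^{m-1}<\gamma$ for all $m\ge2$. Then lower the node scores of the states of label 1 at the symbol $a$ to $1/(1+\gamma)$. All weights remain in $[-\varepsilon,\varepsilon]$.

A labeling that gives label 1 to exactly $k$ occurrences of $a$ now has score proportional to
\[
(1+\gamma)^{-k}\big(1+\mu\theta^{m-1}f(\pmb{y})\big).
\]
This is at least 1 for $k=0$ and less than 1 for $k\ge1$. If $\pmb{x}$ begins with $a$ and $k=0$, then $f(\pmb{y})$ is proportional to the score of $\pmb{y}$ in $M_4$. The two models therefore have the same optimal labelings on all sequences used in the proof of Theorem~\ref{theo.main}. \done

\subsection{A Nearly Exponential Lower Bound}

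Exhaustive search decodes a two-label model in time $2^m m^{O(1)}$. For a lower bound we use the Exponential Time Hypothesis (ETH). By the sparsification lemma \cite{IPZ}, ETH implies that 3-SAT with $n$ clauses cannot be solved in time $2^{o(n)}$.

\begin{theorem}\label{theo.eth}
For every $\varepsilon>0$, there is a fixed model with two labels and all weights in $[-\varepsilon,\varepsilon]$ that cannot be decoded in time $2^{o(m/\log m)}$ unless ETH fails.
\end{theorem}

We combine Lemma~\ref{lem.lift} with two standard tools: checking consistency by sorting \cite{Gurevich}, and comparing strings through the squared difference of their numerical values \cite{Blondel}.

Take a formula with $n$ clauses of three literals each, and number its variables with $k$ bits, where $1\le k=O(\log n)$. Arrange the $3n$ literal occurrences in each of $k+1$ rows. Row 0 lists them clause by clause. Row $j$ is obtained by stably sorting row $j-1$ on the $j$th least significant bit of the variable number. In row $k$, the occurrences of each variable are then consecutive. The positions of our sequence are these rows, concatenated, followed by one dummy position. Thus $m=O(n\log n)$. A label in $\{0,1\}$ proposes a truth value for the variable at its position.

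For $\beta\in\{0,1\}$, define two sets of positions. For each $j=1,\dots,k$ and each occurrence whose $j$th bit is $\beta$, put its position in row $j-1$ into $I_\beta$ and its position in row $j$ into $J_\beta$. Since the sorting is stable, $I_\beta$ and $J_\beta$ list the same occurrences in the same order. Let $\mathrm{num}(I)$ be the integer whose binary digits are the labels on the set $I$, from left to right. Every occurrence has the same label in all rows if and only if $\mathrm{num}(I_\beta)=\mathrm{num}(J_\beta)$ for both values of $\beta$.

The observation at a position records which of the four sets contain it. In row 0, it also records the sign of the literal and its place in the clause. In row $k$, it also records whether the preceding position of that row has the same variable. This alphabet does not depend on the formula. A fixed deterministic finite automaton, reading the pairs $(x_i,y_i)$, can check that row 0 satisfies every clause and that consecutive occurrences of a variable in row $k$ have equal labels. Let $\chi=1$ if it has found no violation, and $\chi=0$ otherwise. Put
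\[
f(\pmb{y})=\chi-\sum_{\beta\in\{0,1\}}\big(\mathrm{num}(I_\beta)-\mathrm{num}(J_\beta)\big)^2.
\]
Then $f=1$ if the labels consistently describe a satisfying assignment, and $f\le0$ otherwise.

While the sequence is read, each of the four integers starts at 0 and, at position $i$, either stays unchanged or is updated by $w\mapsto2w+y_i$. Consider the row vector that consists of the indicator of the automaton's state and all monomials of degree at most two in these integers. It has constant dimension, and it is updated by a rational matrix that depends only on $(x_i,y_i)$. Let $\pmb{u}^\top$ be its initial value, and let $\pmb{v}$ be the linear functional that reads off $f$. Then $\pmb{u}^\top\pmb{v}=1$. Because of the dummy position, there are $m-1$ updates, so $f$ has the form required by Lemma~\ref{lem.lift}.

The lemma gives one model, independent of the formula, whose optimal labelings maximize $f$. Decoding it in time $2^{o(m/\log m)}$ would decide satisfiability in time $2^{o(n)}$. \done

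\subsection{Comparison with Existing Hardness Results}

The closest earlier result is that of Brejov\'a, Brown and Vina\v{r} \cite{Brejova}, to whom NP-hardness for a fixed model is due. Theorems~\ref{theo.main} and~\ref{theo.sizes} lower the numbers of states and symbols to their minimum and identify the exact complexity class. Theorems~\ref{theo.small} and~\ref{theo.eth} show that hardness needs no forbidden transitions or emissions.

For MAP in Bayesian networks, Park and Darwiche \cite{Park} proved hardness on polytrees, and de Campos \cite{deCampos} proved it on HMM-shaped trees with a bounded number of states per variable. In both cases the probability tables belong to the input. Wu and He \cite{Wu} proved that optimizing a product formed from two stochastic matrices is NP-hard, with a dimension that grows with the instance.

De Campos \cite{deCampos} also gave a fully polynomial approximation scheme for MAP with bounded treewidth and boundedly many states per variable. A fixed chain model falls into this setting, so the restriction of our theorems to exact decoding is necessary. They apply to every exact method, including the latent-dynamic inference of \cite{Sun}.

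\section{Conclusions}

We showed that exact decoding is $\FPNP$-complete on one explicit model with four latent states and binary observations, and that every model with fewer states can be decoded in polynomial time. With three states per label, completeness persists for arbitrarily small finite weights, and a larger fixed model requires nearly exponential time under ETH. We have not determined whether a fixed model with only two states per label can be hard when all of its scores are strictly positive.

\end{document}
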